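\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hm}{\mathcal{H}}
\begin{document}

\title{Existence of optimal controls is equivalent to sufficiency of the maximum principle for regular backward systems with coefficients independent of $z$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a nonlinear multidimensional backward stochastic differential equation in its Brownian filtration. The control set is compact. The generator and the running cost are deterministic, independent of $z$, and have bounded Lipschitz derivatives in $y$; they need not be convex. Suppose that the maximized Hamiltonian has a Lipschitz gradient for bounded values of the adjoint variable. We prove that an optimal relaxed control exists for all initial times, terminal conditions and smooth convex initial costs if and only if, for all these data, the maximum principle is sufficient for optimality. Both properties are equivalent to the convexity of a family of deterministic reachable sets and, when the maximized Hamiltonian is $C^2$, to a Jacobi condition. The convexity condition is necessary for existence even when the maximized Hamiltonian is not differentiable. For a model problem we compute the exact horizon beyond which existence fails.
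\end{abstract}

\section{Introduction}

Consider, on an interval $[s,T]$, the controlled backward stochastic differential equation (BSDE) in $\R^n$
\[
\left\{
\begin{array}{l}
dy_t=b(t,y_t,v_t)\,dt+z_t\,dW_t,\\
y_T=\xi,
\end{array}
\right.
\]
with the cost
\[
J(v)=g(y_s)+\E\int_s^T h(t,y_t,v_t)\,dt .
\]
The control $v$ takes its values in a compact set $U$ and is adapted to the increments of the Brownian motion $W$ after time $s$. In the relaxed model, $v_t$ is replaced by a probability measure $q_t$ on $U$.

There are two basic questions about this problem. Does an optimal control exist? Is a control that satisfies the maximum principle optimal? For ordinary differential equations the answers are unrelated: an optimal relaxed control always exists, while the maximum principle is in general only necessary.

Optimality conditions for backward systems go back to Peng \cite{Peng} and Dokuchaev and Zhou \cite{DZ}. S. Bahlali \cite{Bah} used relaxed controls for their convexity and compactness, with the aim of making the necessary conditions sufficient for nonconvex problems. That work is our starting point. Remarks \ref{rem:suff} and \ref{rem:exist} show that neither sufficiency nor existence follows from relaxation.

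Existence in the given Brownian filtration is known for linear equations with convex costs, by K. Bahlali, Gherbal and Mezerdi \cite{BGM1} and Meng, Shen and Shi \cite{MSS}. Indefinite linear-quadratic problems are treated by Sun, Wu and Xiong \cite{SWX}, and scalar problems governed by the comparison theorem by El Karoui, Peng and Quenez \cite{EPQ}. For nonlinear multidimensional equations with generator independent of $z$, optimal relaxed controls are constructed in \cite{BGM2,BKMT}. They live on an enlarged probability space, and a martingale orthogonal to $W$ is added to the equation. See \cite{BLRT} for a related scalar result with dependence on $z$. To our knowledge, no criterion was known for a nonlinear backward problem to be solvable without this enlargement.

We show that, for backward systems, the two questions have the same answer. Fix $b$, $h$, $U$ and $T$, with $b$ and $h$ deterministic, independent of $z$ and smooth in $y$. Let only the initial time $s$, the terminal condition $\xi$ and the smooth convex function $g$ vary. We compare four properties, defined precisely below.
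\begin{itemize}
\item[(E)] Each of these problems has an optimal relaxed control.
\item[(S)] In each of them, the maximum principle is sufficient for optimality.
\item[(C)] The sets generated from points by the \emph{deterministic} control system, with the cost as an extra coordinate, and by Minkowski averages, are convex.
\item[(Q)] The second variation is nonnegative along every extremal.
\end{itemize}

Our first result is that (E) implies (C), for every compact $U$ (Theorem \ref{th:EC}). Our main result is that
\[
\text{(E)}\iff\text{(S)}\iff\text{(C)}
\]
when the maximized Hamiltonian has a Lipschitz gradient for bounded values of the adjoint variable (Theorem \ref{th:main}). The optimal controls can then be chosen strict. If the maximized Hamiltonian is also $C^2$, these properties are equivalent to (Q) (Theorem \ref{th:Q}). In this class, therefore, a sufficiency theorem valid for all data is an existence theorem, and a single non-optimal extremal forces nonexistence for some data.

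As an application, let $b=v$ and $h=\frac12|v|^2+V(y)$, where $U$ is a large ball and $V\in C_b^2$. Then (E) holds exactly when $V+\frac{\pi^2}{8T^2}|y|^2$ is convex (Theorem \ref{th:model}). In general, however, (E) does not force the cost to be convex in the control (Remark \ref{rem:nonconvex}).

The reason for the equivalence is the following. By observing $W$ for a very short time, the controller can choose at random between two strategies. This makes the closure of the reachable set convex, a fact found in \.{I}\c{s}eri and Zhang \cite{IZ}; related mechanisms appear in \cite{BQR,CR}. But a point created by this convexification is reached only if the state jumps, and Brownian martingales do not jump. Hence (E) forces the deterministic system to preserve convexity by itself. We deduce that the adjoint variable keeps supporting the reachable sets, which gives (S). For deterministic systems, a link between Pontryagin's equations and convexity of reachable sets was studied by Bressan \cite{Bre}.

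In the other direction, (S) gives a monotonicity inequality between the terminal values of the state and of the adjoint process. We use it to solve the Hamiltonian system step by step in Minty's coordinates \cite{Min}, in the manner of the method of decoupling fields \cite{Del,MWZZ}.

Section 2 states the problem and the assumptions. Section 3 proves the necessary condition for existence, and Section 4 proves the equivalence. Section 5 treats the second variation. Section 6 contains the examples and discusses the restrictions of the results.

Throughout, $C$ is a constant that may change from line to line. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$, and $d_H$ for the Hausdorff distance. The time argument of a function is sometimes omitted.

\section{Formulation of the problem}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,\mathcal{P})$. For $0\le s\le t\le T$, let $\F^s_t$ be the completed $\sigma$-field generated by $W_r-W_s$, $s\le r\le t$, and put $L^2_{s,t}=L^2(\F^s_t;\R^n)$. Let $U$ be a compact metric space, and let $\mathbb{P}(U)$ be the set of probability measures on $U$ with the weak topology. The following assumption is always in force.
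\begin{itemize}
\item[(A)] The maps $b:[0,T]\times\R^n\times U\to\R^n$ and $h:[0,T]\times\R^n\times U\to\R$ are continuous and differentiable in $y$. The derivatives $b_y,h_y$ are continuous, bounded, and Lipschitz in $y$ uniformly in $(t,v)$.
\end{itemize}
Let $L$ be a Lipschitz constant in $y$ of $f=(-b,h)$. Functions of $v$ are extended to $\mathbb{P}(U)$ by integration.

\subsection{The strict and relaxed control problems}

\begin{definition}
A relaxed control on $[s,T]$ is an $(\F^s_t)$-progressive process $q$ with values in $\mathbb{P}(U)$. The set of these controls is $\mathcal{R}_s$. The control is strict if $q_t=\delta_{v_t}$ for a $U$-valued process $v$.
\end{definition}

The \emph{data} are a time $s\in[0,T)$, a variable $\xi\in L^2_{s,T}$, and a convex function $g:\R^n\to\R$ with bounded and Lipschitz gradient $g_y$. The state of $q\in\mathcal{R}_s$ is the square integrable solution of
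\begin{equation}\label{state}
dy_t=b(t,y_t,q_t)\,dt+z_t\,dW_t,\qquad y_T=\xi .
\end{equation}
The value $y_s$ is deterministic. Problem $P(s,\xi,g)$ is to minimize over $\mathcal{R}_s$
\[
J(q)=g(y_s)+\E\int_s^T h(t,y_t,q_t)\,dt .
\]
Let $y'$ be the state associated with $(q',\xi')$. Taking conditional expectations in \eqref{state} and using Gronwall's lemma, we get
\begin{gather}
|y_t|\le C\bigl(1+\E[\,|\xi|\mid\F^s_t]\bigr),\label{bound}\\
\sup_t\|y_t-y'_t\|^2\le C\|\xi-\xi'\|^2+C\,\E\int_s^T|b(t,y_t,q_t)-b(t,y_t,q'_t)|^2dt .\label{stab}
\end{gather}

\subsection{The maximum principle}

The Hamiltonian and the maximized Hamiltonian are
\[
H(t,y,p,v)=p\cdot b(t,y,v)-h(t,y,v),\qquad \Hm(t,y,p)=\max_{v\in U}H(t,y,p,v).
\]
The adjoint process of $q$ solves
\[
dp_t=-H_y(t,y_t,p_t,q_t)\,dt,\qquad p_s=g_y(y_s).
\]
Since $|H_y|\le L(1+|p|)$, it satisfies
\begin{equation}\label{pbound}
1+|p_t|\le(1+\sup|g_y|)\,e^{L(t-s)} .
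\end{equation}

\begin{definition}
A control $q$ is an extremal if $H(t,y_t,p_t,q_t)=\Hm(t,y_t,p_t)$, a.e., a.s. Property \emph{(E)} holds if $P(s,\xi,g)$ has an optimal relaxed control for all data. Property \emph{(S)} holds if, for all data, every extremal of $P(s,\xi,g)$ is optimal.
\end{definition}

\begin{remark}\label{rem:suff}
Concavity of $H$ in the state for each fixed control, as in \cite[Theorem 11]{Bah}, does not imply \emph{(S)}. Take $n=1$, $U=\{-1,1\}$, $b=v$, $h=vy$, $s=0$, $\xi=0$ and $g=0$. The control $\frac12(\delta_{-1}+\delta_1)$ is an extremal with $y=p=0$ and cost $0$. The control $v\equiv1$ has cost $-T^2/2$.
\end{remark}

We call \emph{strip} a set $\{(y,p):|p|\le\rho\}$. The system is \emph{regular} if it satisfies the following assumption.
\begin{itemize}
\item[(R)] $\Hm$ is differentiable in $(y,p)$, and its gradient $\nabla\Hm=(\Hm_y,\Hm_p)$ is Lipschitz on each strip, uniformly in $t$.
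\end{itemize}

For example, let $F,G,V$ be functions of $(t,y)$ as in (A), with $G$ bounded. Then (R) holds if $U$ is a compact convex subset of a Euclidean space, $b=F+Gv$ and $h=V+\frac12|v|^2$. It also holds if $v=(v',v'')\in\R^l\times\R$ runs over the unit sphere, $b=F+Gv'$ and $h=V+v''$. In that case $\Hm=p\cdot F-V+(1+|G^{*}p|^2)^{1/2}$.

Assume (R) and let $\mu\in\mathbb{P}(U)$. The function $\phi=\Hm-H(\cdot,\mu)$ is nonnegative and has a Lipschitz gradient on strips. Hence $0\le\phi-\tau|\nabla\phi|+C\tau^2$ for $0\le\tau\le1$, and on each strip
\begin{equation}\label{grad}
|\nabla\Hm-\nabla H(\cdot,\mu)|\le C\bigl(\phi^{1/2}+\phi\bigr).
\end{equation}
In particular, the state and the adjoint process of an extremal solve the Hamiltonian system
\begin{equation}\label{ham}
dy_t=\Hm_p(t,y_t,p_t)\,dt+z_t\,dW_t,\qquad dp_t=-\Hm_y(t,y_t,p_t)\,dt .
\end{equation}
The running cost of an extremal is $\ell(t,y_t,p_t)$, where $\ell=p\cdot\Hm_p-\Hm$ is Lipschitz on strips.

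Solutions of \eqref{ham} starting at time $s$ are always understood to be $(\F^s_t)$-adapted, with $z$ square integrable. By measurable selection of a maximizer of $H$, every solution with $p_s=g_y(y_s)$ comes from a strict extremal of $P(s,y_T,g)$. Also, \eqref{ham} has a unique \emph{forward} solution for any given $(y_s,p_s)$ and $z$.

\subsection{The deterministic system}

We write $x=(y,c)\in\R^n\times\R$, and regard $f$ as a function of $x$. A \emph{deterministic trajectory} is a solution of $\dot x_r=-f(r,x_r,\mu_r)$, where $\mu$ is a measurable nonrandom function with values in $\mathbb{P}(U)$. Thus $\dot y=b$ and $\dot c=-h$, so that $c$ is the remaining cost.

Let $\mathcal{K}$ be the family of sets $B+(\{0\}\times\R_+)$, with $B\subset\R^{n+1}$ compact and nonempty. For $A\in\mathcal{K}$ and $s\le t$, put
\[
\Gamma_{s,t}A=\{x_s:\ x\text{ is a deterministic trajectory on }[s,t],\ x_t\in A\}.
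\]
Deterministic relaxed controls form a compact set, so $\Gamma_{s,t}A\in\mathcal{K}$. For the distance $d_H$, this set is continuous in $s$ and Lipschitz in $A$.

\begin{definition}\label{def:C}
Let $(\mathcal{C}_t)_{0\le t\le T}$ be the smallest subfamilies of $\mathcal{K}$ such that:
\begin{itemize}
\item[(i)] $\{a\}\times\R_+\in\mathcal{C}_T$ for every $a\in\R^n$;
\item[(ii)] $\mathcal{C}_t$ contains every finite Minkowski average $\sum\lambda_jA_j$ of its elements, where $\lambda_j>0$ and $\sum\lambda_j=1$;
\item[(iii)] $\Gamma_{s,t}A\in\mathcal{C}_s$ whenever $A\in\mathcal{C}_t$ and $s\le t$.
\end{itemize}
Property \emph{(C)} holds if all the sets in these families are convex.
\end{definition}

\section{A necessary condition for the existence of optimal relaxed controls}

Assumption (R) is not used in this section.

\subsection{Preliminary results}

For $q\in\mathcal{R}_s$, put $c_t=\E[\int_t^Th(r,y_r,q_r)dr\mid\F^s_t]$ and $x^q_t=(y_t,c_t)$. For $s\le r\le t$,
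\begin{equation}\label{ext}
x^q_r=\E\Bigl[x^q_t+\int_r^tf(\tau,x^q_\tau,q_\tau)\,d\tau\Bigm|\F^s_r\Bigr].
\end{equation}
Define the closed reachable set
\[
K_s(\xi)=\overline{\{x^q_s:q\in\mathcal{R}_s\}}+(\{0\}\times\R_+),
\]
and $K_T(a)=\{a\}\times\R_+$ for $a\in\R^n$. By \eqref{bound} and \eqref{stab}, $K_s(\xi)$ belongs to $\mathcal{K}$ and is Lipschitz in $\xi$. The value of $P(s,\xi,g)$ is the minimum of $g(y)+c$ over $K_s(\xi)$.

\begin{lemma}\label{lem:cond}
Let $s<t$, let $\xi_1,\dots,\xi_l\in L^2_{t,T}$, and let $B_1,\dots,B_l\in\F^s_t$ be a partition of $\Omega$. Put
\[
\xi=\sum_j1_{B_j}\xi_j,\qquad K=\sum_j\mathcal{P}(B_j)\operatorname{co}K_t(\xi_j),
\]
where $\operatorname{co}$ is the convex hull. Then $\E x^q_t\in K$ for every $q\in\mathcal{R}_s$, and
\[
d_H(K_s(\xi),K)\le C(1+\|\xi\|)(t-s).
\]
\end{lemma}

\begin{proof}
Suppose first that $q=\sum_i1_{B'_i}q^i$ on $[t,T]$, where $q^i\in\mathcal{R}_t$ and $(B'_i)$ is a finite partition in $\F^s_t$ refining $(B_j)$. On $B'_i\subset B_j$, uniqueness for \eqref{state} shows that $x^q_t$ is the point of $K_t(\xi_j)$ produced by $q^i$. Thus $\E x^q_t\in K$.

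Since $\F^s_r=\F^s_t\vee\F^t_r$ for $r\ge t$, such controls are dense in $\mathcal{R}_s$ for convergence in $dt\otimes\mathcal{P}$-measure. The first assertion follows from \eqref{stab}, because $K$ is closed.

The $\sigma$-field $\F^s_t$ has no atoms, so each $B_j$ can be divided in any proportions. The points $\E x^q_t+(0,a)$, $a\ge0$, are therefore dense in $K$. Finally, \eqref{ext} and \eqref{bound} give $|x^q_s-\E x^q_t|\le C(1+\|\xi\|)(t-s)$.
\end{proof}

\begin{lemma}\label{lem:conv}
\emph{(i)} Each set $K_s(\xi)$ is convex.

\emph{(ii)} If $\xi\in L^2_{t,T}$, then $r\mapsto K_r(\xi)$ is continuous on $[0,t]$.

\emph{(iii)} Every Minkowski average $\sum\lambda_jK_s(\xi_j)$ is a limit of sets $K_s(\xi)$.
\end{lemma}

\begin{proof}
The case $s=T$ is trivial. For $s<T$, the union of the spaces $L^2_{t_0,T}$, $t_0>s$, is dense in $L^2_{s,T}$. In (i) and (iii), we may thus assume that the terminal conditions belong to one of these spaces.

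Lemma \ref{lem:cond} with $l=1$ shows that $\operatorname{co}K_t(\xi)\to K_s(\xi)$ as $t\downarrow s$. This proves (i), and the same estimate then proves (ii). For (iii), choose $B_j\in\F^s_t$ with $\mathcal{P}(B_j)=\lambda_j$, apply Lemma \ref{lem:cond}, and let $t\downarrow s$.
\end{proof}

\medskip
The next lemma says that, under (E), random controls bring no gain during a period in which nothing is learned about $\xi$.

\begin{lemma}\label{lem:key}
Assume \emph{(E)}. If $s\le t$ and $\xi\in L^2_{t,T}$, then $K_s(\xi)=\Gamma_{s,t}K_t(\xi)$.
\end{lemma}

\begin{proof}
For $r\in[s,t]$, write $K_r=K_r(\xi)$ and $A_r=\Gamma_{r,t}K_t$. Using a deterministic control on $[s,t]$ and a control of $\mathcal{R}_t$ afterwards, we see that $A_s\subset K_s$.

For the converse, fix $\lambda_s>0$, define $\lambda_r$ by $1+\lambda_r=(1+\lambda_s)e^{L(r-s)}$, and put
\[
\varphi_r(y,c)=\min_{(y',c')\in A_r}\bigl[c'-c+\lambda_r|y'-y|\bigr],\qquad
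\Delta(r)=\max_{x\in K_r}\varphi_r(x).
\]
The function $\Delta$ is continuous, and $\Delta(t)\le0$. We show that it is nondecreasing.

\emph{Step 1. The function $\varphi_r(\bar x_r)$ is nondecreasing along every deterministic trajectory $\bar x$.} Let $r<r'$. Choose a minimizer $x'_{r'}\in A_{r'}$ for $\varphi_{r'}(\bar x_{r'})$, and put $a=|y'_{r'}-\bar y_{r'}|$. Solve backward from $x'_{r'}$ with the control of $\bar x$. Then $x'_r\in A_r$, and
\[
|y'_r-\bar y_r|\le e^{L(r'-r)}a,\qquad c'_r-\bar c_r\le c'_{r'}-\bar c_{r'}+(e^{L(r'-r)}-1)a .
\]
By the choice of $\lambda$, this gives $\varphi_r(\bar x_r)\le\varphi_{r'}(\bar x_{r'})$.

\emph{Step 2. A maximizer in $\Delta(r)$ is reached by a control.} Let $r<t$, and let $x^*=(y^*,c^*)\in K_r$ be a maximizer. Since $\varphi_r+c$ is a $\lambda_r$-Lipschitz function of $y$ alone,
\[
c\ge c^*-\lambda_r|y-y^*|\qquad\text{for all }(y,c)\in K_r .
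\]
Separate the convex set $K_r$ from the open convex cone where this inequality fails. The separating hyperplane is not vertical, so there is $p\in\R^n$ such that $x^*$ minimizes $p\cdot y+c$ over $K_r$. Put
\[
g(y)=p\cdot y+(1+|y-y^*|^2)^{1/2}.
\]
Then $x^*$ is the only minimizer of $g(y)+c$ over $K_r$. By (E), the problem $P(r,\xi,g)$ has an optimal control $q\in\mathcal{R}_r$, and necessarily $x^q_r=x^*$.

\emph{Step 3. Conclusion.} Put $\mu_\tau=\E q_\tau$, and let $\bar x$ be the deterministic trajectory with control $\mu$ and $\bar x_r=x^*$. The state of $q$ satisfies $\E|y_\tau-y^*|\to0$ as $\tau\downarrow r$. Hence, by \eqref{ext},
\[
\E x^q_{r+\delta}=x^*-\int_r^{r+\delta}f(\tau,x^*,\mu_\tau)\,d\tau+o(\delta)=\bar x_{r+\delta}+o(\delta).
\]
By Lemmas \ref{lem:cond} and \ref{lem:conv}, $\E x^q_{r+\delta}\in K_{r+\delta}$. Step 1 now gives
\[
\Delta(r+\delta)\ge\varphi_{r+\delta}(\bar x_{r+\delta})+o(\delta)\ge\Delta(r)+o(\delta).
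\]
A continuous function with nonnegative lower right Dini derivative is nondecreasing. Thus $\varphi_s\le0$ on $K_s$. Letting $\lambda_s\to\infty$, we obtain $K_s\subset A_s$.
\end{proof}

\subsection{Convexity of the deterministic reachable sets}

\begin{theorem}[Necessary condition for existence]\label{th:EC}
Under \emph{(A)}, property \emph{(E)} implies property \emph{(C)}.
\end{theorem}

\begin{proof}
Let $\mathcal{D}_t$ be the closure in $\mathcal{K}$ of $\{K_t(\xi):\xi\in L^2_{t,T}\}$. Its elements are convex. By Lemmas \ref{lem:conv} and \ref{lem:key}, and by continuity of $\Gamma_{s,t}$ and of Minkowski averages, the families $\mathcal{D}_t$ satisfy (i), (ii) and (iii) of Definition \ref{def:C}. Hence $\mathcal{C}_t\subset\mathcal{D}_t$.
\end{proof}

\begin{remark}\label{rem:exist}
Take $n=1$, $U=\{-1,1\}$, $b=v$ and $h=\cos y$. For $0<T-s\le\pi$, the set $\Gamma_{s,T}(\{0\}\times\R_+)$ has exactly two lowest points, given by $y_t=\pm(T-t)$. It is not convex. So, for every $T>0$, some problem $P(s,\xi,g)$ has no optimal relaxed control.
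\end{remark}

\section{Equivalence of existence and sufficiency}

From now on we assume (R).

\subsection{Preliminary results}

Fix $s$ and $g$. For $t\in[s,T]$ and $\chi\in L^2_{s,t}$, let $J_t(q,\chi)$ be the cost when $(T,\xi)$ is replaced by $(t,\chi)$. Let $y,y'$ be the states of $(q,\chi)$ and $(q',\chi')$, and let $p$ be the adjoint process of $(q,\chi)$. It\^o's formula for $p\cdot(y'-y)$ gives
\begin{align}
J_t(q',\chi')-J_t(q,\chi)={}&\langle p_t,\chi'-\chi\rangle+g(y'_s)-g(y_s)-g_y(y_s)\cdot(y'_s-y_s)\nonumber\\
&+\E\int_s^t\bigl[H(y,p,q)-H(y',p,q')+H_y(y,p,q)\cdot(y'-y)\bigr]dr .\label{dual}
\end{align}

\begin{lemma}\label{lem:dual}
\emph{(i)} There is a constant $k$, depending only on $b,h,g,T$, such that
\[
J_t(q,\chi')\le J_t(q,\chi)+\langle p_t,\chi'-\chi\rangle+\tfrac k2\|\chi'-\chi\|^2 .
\]

\emph{(ii)} If $q$ is an extremal for $\chi$, then
\[
J_t(q',\chi')\ge J_t(q,\chi)+\langle p_t,\chi'-\chi\rangle-C\sup_r\|y'_r-y_r\|^2 .
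\]

\emph{(iii)} The quantity $D(q)=\E\int_s^T[\Hm(y,p)-H(y,p,q)]dr$ tends to $0$ along every minimizing sequence of $P(s,\xi,g)$. In particular, optimal controls are extremals.
\end{lemma}

\begin{proof}
For (i), take $q'=q$ in \eqref{dual}, and use (A), \eqref{stab} and \eqref{pbound}.

In (ii), the integrand in \eqref{dual} is at least $\Hm(y,p)-\Hm(y',p)+\Hm_y(y,p)\cdot(y'-y)$. This is at least $-C|y'-y|^2$ by (R).

For (iii) we use the convex perturbation of \cite{Bah}. Let $v_r$ be a progressive maximizer of $H(r,y_r,p_r,\cdot)$, and put $q^\theta=q+\theta(\delta_v-q)$ for $0\le\theta\le1$. By \eqref{stab}, $\sup_r\|y^\theta_r-y_r\|\le C\theta$. Then \eqref{dual} gives
\[
\inf J-J(q)\le J(q^\theta)-J(q)\le-\theta D(q)+C\theta^2,
\]
with $C$ independent of $q$ and $\theta$. The assertion follows.
\end{proof}

\medskip
We say that $p\in\R^n$ \emph{supports} $A\in\mathcal{K}$ at $x$ if $x\in A$ and $x$ minimizes $p\cdot y+c$ over $A$.

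\begin{lemma}\label{lem:det}
Let $A\in\mathcal{K}$, and suppose that $A_r=\Gamma_{r,t}A$ is convex for all $r\in[s,t]$. Let the nonrandom functions $x=(y,c)$ and $p$ solve
\[
\dot y=\Hm_p(r,y,p),\qquad\dot c=-\ell(r,y,p),\qquad\dot p=-\Hm_y(r,y,p).
\]
If $p_t$ supports $A$ at $x_t$, then $p_s$ supports $A_s$ at $x_s$.
\end{lemma}

\begin{proof}
By measurable selection, $x$ is a deterministic trajectory, so $x_r\in A_r$. Put
\[
\Phi_r(y',c')=c_r-c'-p_r\cdot(y'-y_r)-\tfrac12|y'-y_r|^2,\qquad\beta(r)=\max_{A_r}\Phi_r .
\]
Then $\beta$ is continuous and nonnegative, and $\beta(t)=0$.

Fix $r<t$ and a maximizer $x'_r\in A_r$. It is the starting point of a deterministic trajectory $x'$, with control $\mu$, such that $x'_\tau\in A_\tau$ on $[r,t]$. Put $\eta=y'-y$; it is bounded uniformly in $r$. The set $A_r$ is convex and $\Phi_r(x_r)=0$, so the strong concavity of $\Phi_r$ in $y'$ gives $\frac12|\eta_r|^2\le\beta(r)$. A direct computation gives, for almost every $\tau$,
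\[
\frac{d}{d\tau}\Phi_\tau(x'_\tau)=\Hm(y,p)+\bigl(\Hm_y(y,p)+\Hm_p(y,p)\bigr)\cdot\eta-H(y+\eta,p+\eta,\mu).
\]
Since $H\le\Hm$, this is at least $-C|\eta_\tau|^2$ by (R).

Now $\beta(\tau)\ge\Phi_\tau(x'_\tau)$, with equality at $\tau=r$. The lower right Dini derivative of $\beta$ at $r$ is therefore at least $-2C\beta(r)$. So $e^{2Cr}\beta(r)$ is nondecreasing, and $\beta(s)=0$.

Finally, let $x'\in A_s$. By convexity, $\Phi_s(x_s+\theta(x'-x_s))\le0$ for $0<\theta\le1$. Dividing by $\theta$ and letting $\theta\to0$ proves the lemma.
\end{proof}

\medskip
Let $\Lambda_t$ be the set of solutions of \eqref{ham} on $[s,t]$ with $p_s=g_y(y_s)$. Fix $\kappa\ge1+\operatorname{Lip}(g_y)$, and associate with each solution the process
\[
m=\kappa y-p .
\]
We call the time $t$ \emph{good} if $(y,p)\mapsto m_t$ is a bijection from $\Lambda_t$ onto $L^2_{s,t}$, and if any two elements of $\Lambda_t$ satisfy
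\begin{equation}\label{mon}
\langle m_t-m'_t,\,y_t-y'_t\rangle\ge\|y_t-y'_t\|^2 .
\end{equation}
The time $s$ is good, by the choice of $\kappa$.

\begin{lemma}\label{lem:cont}
There is $\delta>0$ with the following property. If $t$ is good and $t<t'\le\min(t+\delta,T)$, then $(y,p)\mapsto m_{t'}$ is a bijection from $\Lambda_{t'}$ onto $L^2_{s,t'}$. Its inverse is Lipschitz for the norm $\sup_r\|(y_r,p_r)\|$.
\end{lemma}

\begin{proof}
On $\Lambda_t$ we have $p_t=\Theta(m_t)$ for a map $\Theta:L^2_{s,t}\to L^2_{s,t}$. By \eqref{mon}, $\|y_t-y'_t\|\le\|m_t-m'_t\|$. Hence $\Theta$ is $(\kappa+1)$-Lipschitz.

Let $\Pi$ be the projection onto the centered ball of radius $(1+\sup|g_y|)e^{LT}$. Let $F_1(r,m,p)$ and $F_2(r,m,p)$ be the values of $\kappa\Hm_p+\Hm_y$ and of $\Hm_y$ at $(r,(m+p)/\kappa,\Pi p)$. These functions are globally Lipschitz. Given $\chi\in L^2_{s,t'}$, consider on $[t,t']$ the system
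\begin{equation}\label{fix}
\begin{aligned}
m_r&=\E\Bigl[\chi-\int_r^{t'}F_1(\tau,m_\tau,p_\tau)\,d\tau\Bigm|\F^s_r\Bigr],\\
p_r&=\Theta(m_t)-\int_t^rF_2(\tau,m_\tau,p_\tau)\,d\tau .
\end{aligned}
\end{equation}
Insert an adapted pair $(m,p)$ in the two integrals. Compute a new $m$ from the first line, and then a new $p$ from the second line, using the new $m_t$ in $\Theta$. For the norm $\sup_r\|\cdot\|$, this map has Lipschitz constant $C(t'-t)$, with $C$ independent of $t$ and $\chi$. For small $\delta$, system \eqref{fix} thus has a unique solution, and this solution is Lipschitz in $\chi$.

The variable $\Theta(m_t)$ satisfies \eqref{pbound} at time $t$, and $|F_2|\le L(1+|p|)$. So \eqref{pbound} holds on $[t,t']$, and $\Pi p=p$. By martingale representation, $y=(m+p)/\kappa$ and $p$ solve \eqref{ham} on $[t,t']$. We extend them to $[s,t]$ by the element of $\Lambda_t$ that corresponds to $m_t$. This gives an element of $\Lambda_{t'}$ with $m_{t'}=\chi$. Conversely, every such element solves \eqref{fix}, so it is unique.

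For $r\le t$ we have
\begin{equation}\label{back}
(y_r,p_r)=\E\Bigl[(y_t,p_t)-\int_r^t(\Hm_p,-\Hm_y)(\tau,y_\tau,p_\tau)\,d\tau\Bigm|\F^s_r\Bigr].
\end{equation}
Gronwall's lemma extends the Lipschitz estimate to $[s,t]$.
\end{proof}

\subsection{Sufficiency of the maximum principle}

\begin{theorem}[Convexity implies sufficiency]\label{th:CS}
Under \emph{(A)} and \emph{(R)}, property \emph{(C)} implies property \emph{(S)}.
\end{theorem}

\begin{proof}
Let $q$ be an extremal of $P(s,\xi,g)$, with $x^q=(y,c)$ and adjoint process $p$. Let $q'\in\mathcal{R}_s$, and write $x'=x^{q'}=(y',c')$. Since $g$ is convex and $p_s=g_y(y_s)$, it is enough to prove
\begin{equation}\label{goal}
p_s\cdot y'_s+c'_s\ge p_s\cdot y_s+c_s .
\end{equation}

\emph{Step 1. Approximation of the extremal on a finite tree.} Let $t_i=s+i(T-s)/N$. Choose a function $w_i$ of $W_{t_i}-W_{t_{i-1}}$ that takes finitely many values and is within $N^{-2}$ of this increment in $L^2$. Put $\mathcal{G}_i=\sigma(w_1,\dots,w_i)$. Lipschitz functions of finitely many increments are dense in $L^2_{s,T}$, so $\E[\chi\mid\mathcal{G}_N]\to\chi$ for every $\chi\in L^2_{s,T}$. By independence of the increments,
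\begin{equation}\label{indep}
\E[\chi\mid\F^s_{t_i}]=\E[\chi\mid\mathcal{G}_i]\qquad\text{if $\chi$ is $\mathcal{G}_N$-measurable.}
\end{equation}

Let $M_t=\int_s^tz\,dW$. Put $M^N_t=\E[M_T\mid\mathcal{G}_i]$, where $t_i$ is the last grid point not exceeding $t$. By \eqref{indep}, $\|M^N_{t_i}-M_{t_i}\|\le\|M^N_T-M_T\|$, and so $\sup_t\|M^N_t-M_t\|\to0$. With the same convention for $i$, define
\begin{gather*}
y^N_t=y_s+\int_s^t\Hm_p(y^N,p^N)\,dr+M^N_t,\qquad p^N_t=p_s-\int_s^t\Hm_y(y^N,p^N)\,dr,\\
c^N_t=\E\Bigl[\int_t^T\ell(y^N,p^N)\,dr\Bigm|\mathcal{G}_i\Bigr],\qquad x^N=(y^N,c^N).
\end{gather*}
The process $p^N$ satisfies \eqref{pbound}. By (R) and Gronwall's lemma, $(y^N_t,p^N_t)\to(y_t,p_t)$ in $L^2$, uniformly in $t$. In particular, $y^N_T\to\xi$ and $c^N_s\to c_s$.

\emph{Step 2. Optimality on the tree.} Define $\mathcal{G}_i$-measurable random sets by
\[
A_N=\{y^N_T\}\times\R_+,\qquad B_i=\E[A_{i+1}\mid\mathcal{G}_i],\qquad A_i=\Gamma_{t_i,t_{i+1}}B_i .
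\]
Here $B_i$ is the finite Minkowski average over the values of $w_{i+1}$. By (C), all the sets $\Gamma_{r,t_{i+1}}B_i$ are convex.

We claim that $p^N_{t_i}$ supports $A_i$ at $x^N_{t_i}$. This is clear for $i=N$. Suppose that it holds for $i+1$. The variable $p^N_{t_{i+1}}$ is $\mathcal{G}_i$-measurable, and
\[
x^N_{t_{i+1}-}=\E[x^N_{t_{i+1}}\mid\mathcal{G}_i].
\]
Hence $p^N_{t_{i+1}}$ supports $B_i$ at $x^N_{t_{i+1}-}$. Lemma \ref{lem:det}, applied on each atom of $\mathcal{G}_i$, proves the claim for $i$. In particular,
\begin{equation}\label{supp}
p_s\text{ supports }A_0\text{ at }(y_s,c^N_s).
\end{equation}

\emph{Step 3. The competitor stays close to the sets $A_i$.} Put $d_i=\E\operatorname{dist}(x'_{t_i},A_i)$. Let $a$ be the projection of $x'_{t_{i+1}}$ on $A_{i+1}$, and let $\bar a=\E[a\mid\F^s_{t_i}]$. Applying \eqref{indep} to the support function of $A_{i+1}$, we see that $\bar a$ belongs to the closed convex set $B_i$.

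For $r\in[t_i,t_{i+1}]$, put $\mu_r=\E[q'_r\mid\F^s_{t_i}]$ and $\bar x_r=\E[x'_r\mid\F^s_{t_i}]$. By \eqref{ext},
\[
\bar x_r=\bar x_{t_{i+1}}+\int_r^{t_{i+1}}\bigl[f(\tau,\bar x_\tau,\mu_\tau)+\varepsilon_\tau\bigr]d\tau,
\]
where $\E|\varepsilon_\tau|\le L\,\E|x'_\tau-\bar x_\tau|\le2L\,\E|x'_\tau-x'_{t_i}|$. For each fixed $\omega$, the deterministic trajectory with control $\mu$ that ends at $\bar a$ starts in $A_i$. We compare it with $\bar x$ by Gronwall's lemma. Since $\bar x_{t_i}=x'_{t_i}$,
\[
d_i\le e^{L(t_{i+1}-t_i)}\Bigl(d_{i+1}+2L\int_{t_i}^{t_{i+1}}\E|x'_\tau-x'_{t_i}|\,d\tau\Bigr).
\]
Now $d_N\le\|\xi-y^N_T\|$, and $x'$ is continuous in $L^1$. So $\operatorname{dist}(x'_s,A_0)=d_0\to0$ as $N\to\infty$. Together with \eqref{supp} and $c^N_s\to c_s$, this gives \eqref{goal}.
\end{proof}

\subsection{Existence of optimal strict controls}

\begin{theorem}[Sufficiency implies existence]\label{th:SE}
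Assume \emph{(A)} and \emph{(R)}, and fix $s$ and $g$. Suppose that, for every $\xi\in L^2_{s,T}$, each extremal of $P(s,\xi,g)$ is optimal. Then $P(s,\xi,g)$ has an optimal strict control for every $\xi\in L^2_{s,T}$.
\end{theorem}

\begin{proof}
Let $k$ be the constant of Lemma \ref{lem:dual}, and take $\kappa=1+k+\operatorname{Lip}(g_y)$. Put $\mathcal{V}_t(\chi)=\inf_qJ_t(q,\chi)$. Let $\Sigma_t$ be the set of pairs $(\chi,\bar p)\in(L^2_{s,t})^2$ such that
\[
\mathcal{V}_t(\chi')\le\mathcal{V}_t(\chi)+\langle\bar p,\chi'-\chi\rangle+\tfrac k2\|\chi'-\chi\|^2\qquad\text{for all }\chi'\in L^2_{s,t}.
\]
Adding these inequalities for two elements of $\Sigma_t$ gives $\langle\bar p-\bar p',\chi-\chi'\rangle\le k\|\chi-\chi'\|^2$. Therefore
\begin{equation}\label{mon2}
\bigl\langle(\kappa\chi-\bar p)-(\kappa\chi'-\bar p'),\,\chi-\chi'\bigr\rangle\ge\|\chi-\chi'\|^2 .
\end{equation}

Let $(y,p)\in\Lambda_t$. Extend it forward to $[s,T]$, with $z=0$ after $t$. The extension comes from an extremal $q$ of $P(s,y_T,g)$, which is optimal by hypothesis. A change of $q$ on $[s,t]$ does not affect the state or the running cost on $[t,T]$. Hence $J_t(q,y_t)=\mathcal{V}_t(y_t)$, and Lemma \ref{lem:dual}(i) shows that $(y_t,p_t)\in\Sigma_t$.

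By \eqref{mon2}, inequality \eqref{mon} holds at every time. Finitely many applications of Lemma \ref{lem:cont} then show that $T$ is good.

Now fix $\xi$, and take a minimizing sequence for $P(s,\xi,g)$. The terminal values of its adjoint processes are bounded. Along a subsequence, they converge weakly in $L^2_{s,T}$ to some $\bar p$. Passing to the limit in Lemma \ref{lem:dual}(i), we obtain $(\xi,\bar p)\in\Sigma_T$.

Since $T$ is good, there is $(y,p)\in\Lambda_T$ with $\kappa y_T-p_T=\kappa\xi-\bar p$. Inequality \eqref{mon2} forces $y_T=\xi$. So $(y,p)$ comes from a strict extremal of $P(s,\xi,g)$, and this extremal is optimal.
\end{proof}

\begin{theorem}[Equivalence of existence and sufficiency]\label{th:main}
Under \emph{(A)} and \emph{(R)}, properties \emph{(E)}, \emph{(S)} and \emph{(C)} are equivalent. When they hold, each problem $P(s,\xi,g)$ has an optimal strict control, and its optimal controls are exactly its extremals.
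\end{theorem}

\begin{proof}
Combine Theorems \ref{th:EC}, \ref{th:CS} and \ref{th:SE} with Lemma \ref{lem:dual}(iii).
\end{proof}

\section{A necessary and sufficient condition of second order}

In this section, $\Hm$ is also twice continuously differentiable in $(y,p)$. Its second derivatives are bounded on strips by (R). They are evaluated along a solution $(y,p)$ of \eqref{ham} on $[s,T]$. For a square integrable progressive process $\psi$, solve
\begin{equation}\label{lin}
d\eta_t=(\Hm_{py}\eta_t+\Hm_{pp}\psi_t)\,dt+\zeta_t\,dW_t,\qquad\eta_T=0,
\end{equation}
and put
\[
Q(\psi)=\E\int_s^T\bigl(\Hm_{pp}\psi_t\cdot\psi_t-\Hm_{yy}\eta_t\cdot\eta_t\bigr)dt .
\]
Property (Q) is the Jacobi condition: $Q(\psi)\ge0$ for all $s$, all solutions of \eqref{ham} and all $\psi$. The next result passes from this local condition to a global one, as the Cartan--Hadamard theorem does for geodesics.

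\begin{theorem}[Jacobi criterion]\label{th:Q}
Assume \emph{(A)}, \emph{(R)}, and that $\Hm$ is $C^2$ in $(y,p)$. Then \emph{(Q)} is equivalent to \emph{(E)}, \emph{(S)} and \emph{(C)}.
\end{theorem}

\begin{proof}
\emph{Step 1. (S) implies (Q).} A solution $(y,p)$ comes from an extremal for $\xi=y_T$ and $g(a)=p_s\cdot a$. By density, we may take $\psi$ bounded. Put $p^\varepsilon=p+\varepsilon\psi$, and solve
\[
dy^\varepsilon_t=\Hm_p(t,y^\varepsilon_t,p^\varepsilon_t)\,dt+z^\varepsilon_t\,dW_t,\qquad y^\varepsilon_T=\xi .
\]
This is the state of a strict control $v^\varepsilon$ that maximizes $H(t,y^\varepsilon,p^\varepsilon,\cdot)$, and
\[
H(y^\varepsilon,p,v^\varepsilon)=\Hm(y^\varepsilon,p^\varepsilon)-\varepsilon\psi\cdot\Hm_p(y^\varepsilon,p^\varepsilon).
\]
The quotient $(y^\varepsilon-y)/\varepsilon$ is uniformly bounded and converges in $L^2$ to $\eta$. Taylor's formula in \eqref{dual} shows that the increase of the cost is $\frac12\varepsilon^2Q(\psi)+o(\varepsilon^2)$. By (S), $Q(\psi)\ge0$.

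We now assume (Q) and prove (S). An extremal for $g$ is also an extremal for the tangent of $g$ at $y_s$, and optimality for this tangent implies optimality for $g$. We may therefore fix $s$ and a linear function $g$.

\emph{Step 2. An inequality for the linearized system.} Let $(y,p)\in\Lambda_t$, and let the square integrable pair $(\eta,\psi)$ solve on $[s,t]$
\begin{equation}\label{jac}
\begin{aligned}
d\eta&=(\Hm_{py}\eta+\Hm_{pp}\psi)\,dr+\zeta\,dW,\\
d\psi&=-(\Hm_{yy}\eta+\Hm_{yp}\psi)\,dr,\qquad\psi_s=0 .
\end{aligned}
\end{equation}
Let $\bar\eta$ solve $d\bar\eta=\Hm_{py}\bar\eta\,dr+\bar\zeta\,dW$ with $\bar\eta_t=\eta_t$. It\^o's formula for $\psi\cdot\eta$ and for $\psi\cdot\bar\eta$ gives
\[
\langle\psi_t,\eta_t\rangle=\E\int_s^t(\Hm_{pp}\psi\cdot\psi-\Hm_{yy}\eta\cdot\eta)\,dr=-\E\int_s^t\Hm_{yy}\eta\cdot\bar\eta\,dr .
\]
Extend $(y,p)$ to $[s,T]$, and extend $\psi$ and $\eta-\bar\eta$ by zero. Then $\eta-\bar\eta$ solves \eqref{lin}. Expanding the quadratic form, we get
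\[
0\le Q(\psi)=-\langle\psi_t,\eta_t\rangle-\E\int_s^t\Hm_{yy}\bar\eta\cdot\bar\eta\,dr .
\]
Hence $\langle\psi_t,\eta_t\rangle\le k'\|\eta_t\|^2$, with $k'\ge0$ independent of $t$ and of the solution. We take $\kappa=k'+1$.

\emph{Step 3. Every time is good.} Let $t$ be at most $\delta$ after a good time, so that Lemma \ref{lem:cont} applies. Take $(y^0,p^0),(y^1,p^1)\in\Lambda_t$. For $0\le\theta\le1$, let $(y^\theta,p^\theta)\in\Lambda_t$ correspond to $(1-\theta)m^0_t+\theta m^1_t$.

The curve $\theta\mapsto(y^\theta_t,p^\theta_t)$ is Lipschitz in a Hilbert space. It is thus differentiable almost everywhere, and it is the integral of its derivative. At a point of differentiability, \eqref{back}, Gronwall's lemma and dominated convergence show that the whole solution is differentiable. Its derivative $(\eta^\theta,\psi^\theta)$ solves \eqref{jac}, and $\kappa\eta^\theta_t-\psi^\theta_t=m^1_t-m^0_t$. By Step 2, $\|\eta^\theta_t\|^2\le\langle m^1_t-m^0_t,\eta^\theta_t\rangle$. Integration in $\theta$ gives
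\begin{equation}\label{len}
\|y^1_t-y^0_t\|^2\le\int_0^1\|\eta^\theta_t\|^2d\theta\le\langle m^1_t-m^0_t,\,y^1_t-y^0_t\rangle .
\end{equation}
So $t$ is good. After finitely many steps, \eqref{len} holds for $t=T$.

\emph{Step 4. The cost of an extremal is a continuous function of its terminal condition.} Take $t=T$ in Step 3, and let $J^\theta$ be the cost of $(y^\theta,p^\theta)$. It is Lipschitz in $\theta$. Lemma \ref{lem:dual}(ii), used on both sides of $\theta$, gives $dJ^\theta/d\theta=\langle p^\theta_T,\eta^\theta_T\rangle$ almost everywhere. By \eqref{pbound} and \eqref{len},
\begin{equation}\label{holder}
|J^1-J^0|^2\le C\bigl(1+\|y^1_T-y^0_T\|\bigr)\|y^1_T-y^0_T\| .
\end{equation}

\emph{Step 5. Conclusion.} Let $(q^j)$ be a minimizing sequence for $P(s,\xi,g)$, with associated processes $(y^j,z^j,p^j)$. By Lemma \ref{lem:dual}(iii) and \eqref{grad},
\[
\nabla H(y^j,p^j,q^j)-\nabla\Hm(y^j,p^j)\to0\qquad\text{in }L^1(dt\otimes\mathcal{P}).
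\]
By \eqref{bound}, these differences are dominated by a fixed square integrable process, so they also converge in $L^2$. Since $h=p\cdot H_p-H$, we have $h(y^j,q^j)-\ell(y^j,p^j)\to0$ in $L^1$.

Solve \eqref{ham} forward from $(y^j_s,p^j_s)$, with the process $z^j$. By Gronwall's lemma, we obtain elements of $\Lambda_T$ whose terminal states tend to $\xi$ in $L^2$ and whose costs tend to $\inf J$. Compare them, by \eqref{holder}, with any extremal of $P(s,\xi,g)$. The cost of that extremal must be $\inf J$.
\end{proof}

\section{The critical horizon and examples}

\begin{theorem}[Exact horizon of existence]\label{th:model}
Let $V\in C^2(\R^n)$ be bounded, with bounded first and second derivatives. Let $U$ be the closed centered ball of $\R^n$ of radius $\rho>T\sup|V_y|$, and let
\[
b=v,\qquad h=\tfrac12|v|^2+V(y).
\]
Then \emph{(E)} holds if and only if $V(y)+\frac{\pi^2}{8T^2}|y|^2$ is convex. The same is true of \emph{(S)}.
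\end{theorem}

\begin{proof}
The system satisfies (A) and (R), so Theorem \ref{th:main} applies.

Suppose that the function is convex. Let $v$ be an extremal, which is necessarily strict. Let $v'$ be the barycenter of another control $q'$. By \eqref{dual} and the strong concavity of $H$ in $v$,
\[
J(q')-J(v)\ge\frac12\E\int_s^T|v'-v|^2dt-\frac{\pi^2}{8T^2}\E\int_s^T|y'-y|^2dt .
\]
Here $y'_t-y_t=\E[\phi_t\mid\F^s_t]$, with $\phi_t=-\int_t^T(v'-v)dr$. Wirtinger's inequality gives $\int_s^T|\phi|^2\le\frac{4T^2}{\pi^2}\int_s^T|\dot\phi|^2$. By Jensen's inequality, the right-hand side above is nonnegative. Thus (S) holds.

Conversely, assume (C). The closures $\overline{\mathcal{C}}_t$ in $\mathcal{K}$ consist of convex sets and satisfy (ii) and (iii) of Definition \ref{def:C}. They are also invariant under translations in $y$. Indeed, let $A\in\overline{\mathcal{C}}_t$ and $a\in\R^n$. Since $b$ and $h$ are bounded,
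\[
(1-\varepsilon)A+\varepsilon\,\Gamma_{t,T}(\{a/\varepsilon\}\times\R_+)\to A+(a,0)\qquad\text{as }\varepsilon\to0 .
\]

For $w:[0,T]\to\R^n$, let $\Gamma^w$ be the operators obtained when $V(y)$ is replaced by $V(y+w_t)$. If $w$ is constant on $[r,t]$, then $\Gamma^w_{r,t}A=\Gamma_{r,t}(A+(w,0))-(w,0)$. So the sets $\Gamma^w_{r,T}(\{0\}\times\R_+)$ are convex for all step functions $w$. By uniform approximation, they are convex for all continuous $w$.

Fix $a\in\R^n$, and put
\[
p_t=tV_y(a),\qquad y_t=-\int_t^Tp_r\,dr,\qquad w_t=a-y_t .
\]
Since $|p_t|<\rho$, the pair $(y,p)$ solves the deterministic Hamiltonian system of the shifted problem, with $p_0=0$. By Lemma \ref{lem:det}, $y$ minimizes $\int_0^T[\frac12|\dot y|^2+V(y+w)]dt$ among the paths with $y_T=0$ and $|\dot y|\le\rho$. Add $\varepsilon\cos(\pi t/2T)u$ to $y$, where $u$ is a unit vector. The second derivative at $\varepsilon=0$ gives
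\[
\frac{\pi^2}{4T^2}+V_{yy}(a)u\cdot u\ge0 .
\]
As $a$ and $u$ are arbitrary, the function is convex.
\end{proof}

\begin{remark}\label{rem:nonconvex}
Property \emph{(E)} does not force $J$ to be convex. Take $n=1$, $U=[-1,1]$, $b=v$, and $h=\frac12v^2+My+\cos y$ with $M>1$. If $T>\pi/2$, the cost of $P(0,0,0)$ has a negative second derivative at $v=0$ in the direction $\sin(\pi t/2T)$, whatever $M$ is.

Along an extremal $v$, put $\sigma=\max(1,|p|)$. With the notation of the last proof, \eqref{dual} gives
\[
J(q')-J(v)\ge\tfrac12\E\int_s^T\sigma|v'-v|^2dt-\tfrac12\E\int_s^T|y'-y|^2dt .
\]
Since $\dot p\ge M-1$, we have $\int_s^T\sigma^{-1}dt\le\varepsilon_M$, where $\varepsilon_M=2\sqrt M/(M-1)+T/\sqrt M$. By the Cauchy--Schwarz inequality, $\E\int|y'-y|^2\le T\varepsilon_M\,\E\int\sigma|v'-v|^2$. So \emph{(S)}, and hence \emph{(E)}, holds for large $M$.
\end{remark}

\begin{remark}
Theorem \ref{th:main} concerns all the data together. It does not say that existence and sufficiency are equivalent for one given $\xi$. Without \emph{(R)}, only the implication of Theorem \ref{th:EC} is proved here.
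\end{remark}

\begin{remark}
Coefficients that depend on $z$ are not covered. With an unbounded control set, such a dependence can break the equivalence. Take $n=d=1$, $U=\R$, $b=v$ and $h=\frac12v^2+\cos z$, and write $\xi=\E\xi+\int_s^T\zeta\,dW$. The martingale representation of each $v_t$ and the Cauchy--Schwarz inequality give
\[
\inf J=\min_a\Bigl[g(a)+\frac{(a-\E\xi)^2}{2(T-s)}\Bigr]+\E\int_s^T\min_z\Bigl[\cos z+\frac{(z-\zeta_t)^2}{2(T-t)}\Bigr]dt .
\]
If $a$ and $z_t$ are measurable minimizers, the infimum is attained by
\[
v_t=\frac{\E\xi-a}{T-s}+\int_s^t\frac{\zeta_r-z_r}{T-r}\,dW_r .
\]
So an optimal control always exists. Yet for $\xi=0$, $g=0$ and $T-s>1$, the control $v=0$ satisfies the maximum principle of \cite{Bah} and is not optimal. We do not know whether the equivalence holds for compact $U$ when the coefficients depend on $z$.
\end{remark}

\end{document}
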